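# Sharing a Fixed Budget Among Scalarizations: Order-Optimal Error Exponents for Cost-Aware Best Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cost-aware multi-objective best arm identification, an agent seeks, for each of $S$ scalarization functions, the arm with the largest ratio of expected reward to expected cost. Yahya, Maghsudi, and Stanczak bound the error probability of each scalarization under sequential elimination. Their algorithm splits the budget, so its error exponent is proportional to $1/S$. In this paper, we first define the overlap, which measures how many different sets of leading arms the scalarizations have. It is at most $S$, and for $K$ random arms it is polylogarithmic in $K$ however large $S$ is. We then develop an algorithm that, without knowing the instance, replaces the factor $S$ by a constant times the overlap times $1+\ln\min\{S,K\}$. We also prove that no algorithm avoids this logarithm, even with two objectives and linear scalarizations. Both results follow from a characterization, up to universal constants, of all attainable monotone trade-offs among rank, overlap, and error exponent.

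**Index Terms:** Best arm identification, fixed budget, multi-objective multi-armed bandits, scalarization, sequential elimination.

## I. Introduction

In fixed-budget best arm identification (BAI), an agent distributes $n$ pulls over $K$ arms and then recommends one of them. Successive rejects [2] and sequential halving [3] are the standard methods, and *Shahrampour et al.* [4] unify them as general sequential elimination. When the difficulty of the instance is unknown, a loss of order $\ln K$ in the error exponent is unavoidable [5]. Recent works sharpen the analysis and the constants for a single objective [6], [7].

Wireless applications add two challenges. The first is a random cost per pull, such as energy, which leads to maximizing a reward-to-cost ratio [8]. The second is the presence of conflicting objectives, often handled through a set of scalarization functions [9]. *Yahya et al.* [1] address both in a UAV network. Their Theorem 1 bounds the error probability of each scalarization and permits dependent rewards and costs.

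Later multi-objective methods share observations among the objectives. They identify the Pareto set with a fixed budget [10], [11], or the best arms of objectives or groups of objectives with fixed confidence [12], [13]. Each of their guarantees concerns one joint answer and is governed by its hardest part. To our knowledge, no earlier work determines how much sharing can improve the separate error exponents of the scalarizations. **Table I** gives an overview.

**Table I: A comparison of related identification results.**

| Paper | Fixed budget | Ratio objective | Multiple objectives | Guarantee |
|---|---|---|---|---|
| [2]–[7] | ✓ | ✗ | ✗ | One best arm; tight loss $\ln K$ |
| [10], [11] | ✓ | ✗ | ✓ | Joint error for the Pareto set |
| [12], [13] | ✗ | ✗ | ✓ | Joint sample complexity |
| [1] | ✓ | ✓ | ✓ | Error per scalarization; loss $S\ln K$ with successive rejects |
| Ours | ✓ | ✓ | ✓ | Error per scalarization; tight loss overlap $\times\ln K\,(1+\ln\min\{S,K\})$ |

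### A. Motivation

A fine description of the trade-off between objectives needs many scalarizations, and in [1] each of them receives only $n/S$ pulls. Yet one pull informs all scalarizations, and similar weights tend to favor the same arms.

The obstacle to sharing is that the agent does not know which scalarizations are hard. One whose leading arms are nearly tied can absorb any number of pulls, and its empirical ranking is mostly noise. It must not take the pulls that the others need.

### B. Shared Elimination as a Solution Framework

We run confidence-based elimination [14] on common samples, for all scalarizations and all confidence levels at once. Each scalarization bids for further pulls with the highest confidence level at which its candidate list is short. A high bid certifies that the requested arms truly have a small rank, so noisy rankings cannot crowd out the others.

Adapting over confidence levels is in the spirit of Lepskii's method [15] and of the reduction from fixed budget to fixed confidence in [16]. The pairwise margin that we use comes from [1].

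### C. Our Contributions

- Defining the overlap and showing that it is polylogarithmic in $K$ for random arms.
- Proposing an algorithm whose error bound depends on the overlap in place of $S$. The bound allows ties, approximate answers, and nonlinear scalarizations.
- Proving a converse for all adaptive algorithms, which matches this bound up to a universal constant for every choice of the algorithm's schedule.
- Showing that additional pulls preserve the exact exponent of [1], or give a joint error bound with no factor depending on $S$.

### D. Paper Organization

**Section II** describes the model, and **Section III** studies the overlap. **Section IV** recalls the bound of [1] and states the problem. **Section V** gives the algorithm, and **Section VI** the converse. **Section VII** compares our guarantee with earlier ones, and **Section VIII** concludes. The proofs are in the Appendix.

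## II. System Model

### A. Rewards, Costs, and Scalarizations

Let $\mathcal K$ be a set of $K\ge2$ arms. A pull of arm $k$ returns a reward in $[0,1]^Q$ with mean $\boldsymbol\mu_k$ and a cost in $[0,1]$ with mean $c_k>0$. Different pulls are independent, and each arm has a fixed distribution. The $Q+1$ coordinates of one pull may be arbitrarily dependent.

The scalarizations $f^1,\dots,f^S:[0,1]^Q\to[0,\infty)$ are known and 1-Lipschitz in the maximum norm. Examples are linear scalarizations and the positive parts of Chebyshev scalarizations with a fixed reference point. An arm is *optimal for $j$* if it maximizes $f^j(\boldsymbol\mu_k)/c_k$. After at most $n$ pulls in total, the agent recommends an arm $\hat k_j$ for each $j$. We write $\bar S=\min\{S,K\}$.

### B. Margins and Gaps

The margin of arm $k$ over arm $l$, and the gap of arm $l$, are
$$
\Xi_j(k,l)=\frac{f^j(\boldsymbol\mu_k)c_l-f^j(\boldsymbol\mu_l)c_k}{f^j(\boldsymbol\mu_k)+c_k+f^j(\boldsymbol\mu_l)+c_l},
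\qquad
D_{jl}=\max_{k\in\mathcal K}\Xi_j(k,l). \tag{1}
$$
Thus $D_{jl}\ge0$, with equality exactly when $l$ is optimal for $j$. Let $0=D_{j(1)}\le\dots\le D_{j(K)}$ be the sorted gaps, and let $\mathbf C_j(t)=\{l:D_{jl}\le t\}$. The empirical margin $\hat\Xi_j$ uses sample means in (1), with $0/0=0$.

**Proposition 1.**

(i) If all sample means of arms $k$ and $l$ are within $t$ of their expectations, then $|\hat\Xi_j(k,l)-\Xi_j(k,l)|\le t$.

(ii) If $D_{jl}>t>0$, then $\Xi_j(k,l)>t$ for some $k\in\mathbf C_j(t)$.

*Proof.* See Appendix A.

## III. The Overlap and Its Dependency on the Instance

The *rank* of arm $l$ under $j$ is $|\mathbf C_j(D_{jl})|$. Let $N(G)$ be the number of arms that have rank at most $G$ under at least one scalarization. For $2\le g\le K$, the *overlap* at rank $g$ is
$$
\sigma(g)=\min\{s\in\{1,2,\dots\}:\ N(G)\le sG\ \text{ for all integers } g\le G<2g\}. \tag{2}
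$$
In words, the leading arms of all scalarizations fit into $\sigma(g)$ lists of length about $g$. Set $\sigma^*=\max_g\sigma(g)$.

Since $N(G)\le\min\{SG,K\}$, we have $\sigma^*\le\bar S$. If the scalarizations induce only $s$ different rankings, then $\sigma^*\le s$. The overlap is also small for unrelated objectives, by a variant of the classical count of the maxima of random vectors [17].

**Proposition 2.** Let every $f^j$ be nondecreasing in each coordinate. Suppose that the $K(Q+1)$ means are drawn independently, and that each coordinate has a continuous distribution common to all arms. Then, for every $S$,
$$
\mathbb E[\sigma^*]\le1+(1+\ln K)^{Q+1}.
$$

*Proof.* See Appendix B.

## IV. Problem Formulation

### A. The Bound for Separate Elimination

The S-C-G-Seq-El algorithm of [1] treats each scalarization separately, in $R$ rounds. Round $\rho$ starts with $g_\rho$ arms, brings each of them to $n_\rho$ pulls, and removes the $b_\rho$ arms with the lowest empirical ratios.

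Let $f^j$ be linear with a unique optimal arm $k^*$. Let $\Xi_\rho$ be the smallest $\Xi_j(k^*,l)$ over the arms $l$ in positions $g_\rho-b_\rho+1,\dots,g_\rho$ of the true ratio order. Theorem 1 of [1] bounds the error probability $p_j$ by
$$
p_j\le2R\max_\rho b_\rho\;e^{-2F_j},\qquad F_j=\min_\rho n_\rho\Xi_\rho^2. \tag{3}
$$
With successive rejects and total budget $n$, the count $n_\rho$ has order $n/(Sg_\rho\ln K)$.

### B. Guarantees That Depend on Rank and Overlap

An elimination schedule assigns a number of pulls to each rank. We let this number depend on the overlap as well. A *table* is a positive function $a(g,s)$ on $\{2,\dots,K\}\times\{1,\dots,\bar S\}$ that is nonincreasing in both arguments. For $\varepsilon\ge0$, define
$$
E_j(\varepsilon)=\min_{g:\ D_{j(g)}>\varepsilon}a\big(g,\sigma(g)\big)\,D_{j(g)}^2, \tag{4}
$$
with $\min\emptyset=\infty$.

The problem is to find the largest $\kappa$ such that one algorithm attains the error exponent $\kappa E_j(0)$ on every instance and for every $j$. We show that the answer has order $1/T(a)$, where
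$$
T(a)=\text{the sum of the }K-1\text{ largest entries of }a. \tag{5}
$$

The guarantee (3) corresponds to a table that ignores $s$, namely $a(g,s)=n_\rho$ for $g_\rho-b_\rho<g\le g_\rho$. For this table, $T(a)\le S\sum_\rho b_\rho n_\rho\le n$. Moreover, $E_j(0)\ge F_j$. Indeed, one of the $g$ arms with the smallest gaps, say $l$, has position at least $g$ in the ratio order, and $D_{j(g)}\ge\Xi_j(k^*,l)$.

## V. Shared Sequential Elimination

**Algorithm 1** keeps a shrinking pool $\mathbf P_\rho$ of arms. Round $\rho=0,1,\dots$ brings every arm of the pool to
$$
x_\rho=4^\rho\lfloor n/(8K)\rfloor
$$
pulls. The *evidence* against arm $l$ under $j$ starts at $z_{jl}^{-1}=0$. For $l\in\mathbf P_\rho$, it is updated by
$$
z^\rho_{jl}=\max\Big\{z^{\rho-1}_{jl},\ \sqrt{x_\rho}\max_{k\in\mathbf P_\rho}\hat\Xi_j(k,l)\Big\}, \tag{6}
$$
and it stays unchanged for the other arms. The *list* of $j$ at level $\beta$ is $\mathbf L_j^\rho(\beta)=\{l\in\mathcal K:z^\rho_{jl}<\beta\}$. Lists grow with $\beta$ and shrink with $\rho$.

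The next pool is filled through one queue for each $G\in\mathcal G=\{2,4,\dots,2^{\lceil\log_2K\rceil}\}$. The *bid* of $j$ in queue $G$ is
$$
\beta_{jG}=\max\big\{\beta\in[0,\infty]:\ \mathbf L_j^{\rho-1}(\beta)\subseteq\mathbf P_\rho,\ \ |\mathbf L_j^{\rho-1}(\beta)|\le G\big\}. \tag{7}
$$
This is the smaller of the $(G+1)$-th smallest value of $z^{\rho-1}_{jl}$ and its smallest value outside the pool, where a missing term counts as $\infty$. The *request* of $j$ is $\mathbf L_j^\rho(\beta_{jG})\subseteq\mathbf P_\rho$. Thus the bid uses the list before the round, whereas the request uses the list after it. This lag is what certifies the ranks of the requested arms.

The table sets the capacities of the queues through
$$
s_\rho(g)=\Big|\Big\{s:\ \frac{n\,a(g,s)}{8T(a)}\ge x_\rho\Big\}\Big|. \tag{8}
$$

**Algorithm 1: Shared Sequential Elimination**

1. **Input:** a budget $n\ge8K$ and a table $a$.
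2. Set $\mathbf P_0=\mathbf P_1=\mathcal K$. Pull each arm $x_0$ times and compute $z^0$.
3. **For** $\rho=1,2,\dots$, while $\mathbf P_\rho\ne\emptyset$:
   - Bring each arm of $\mathbf P_\rho$ to $x_\rho$ pulls and compute $z^\rho$.
   - For each $G\in\mathcal G$, start an empty queue of capacity $G\,s_{\rho+1}(G/2+1)$. Visit the scalarizations in decreasing order of $\beta_{jG}$, and insert their requested arms, without repetition, while room remains.
   - Let $\mathbf P_{\rho+1}$ be the union of the queues.
4. **Output:** for each $j$, an arm $\hat k_j$ that minimizes the final evidence $z_{jl}$.

**Theorem 1.** Algorithm 1 makes at most $n$ pulls. Let $M=2(Q+1)K\log_4(8K)$. For every instance, every $\varepsilon\ge0$, and every nonempty set $\mathcal J$ of scalarizations,
$$
\mathbb P\big[D_{j\hat k_j}>\varepsilon\text{ for some }j\in\mathcal J\big]\le M\exp\left(-\frac{n\min_{j\in\mathcal J}E_j(\varepsilon)}{1024\,T(a)}\right). \tag{9}
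$$

*Proof.* See Appendix C.

The choice $\mathcal J=\{j\}$ and $\varepsilon=0$ gives the misidentification probability considered in (3). The other scalarizations then enter only through the overlap, however small their gaps are.

## VI. The Limit for All Algorithms

The next theorem shows that $T(a)$ is the right normalization for every table. It applies to the bi-objective linear setting of [1], with any distinct weights.

**Theorem 2.** Let $Q=2$ and $f^j(\boldsymbol\mu)=\omega_j\mu^1+(1-\omega_j)\mu^2$, where $0\le\omega_1<\dots<\omega_S\le1$. Fix a table $a$ and $\kappa>0$. Consider any adaptive, possibly randomized algorithms, one for each budget $n$. Suppose that
$$
\liminf_{n\to\infty}\frac1n\ln\frac1{\mathbb P[\hat k_j\text{ is not optimal for }j]}\ge\kappa\min_{g\ge2}a(g,\sigma^*)D_{j(g)}^2 \tag{10}
$$
on every instance with unit costs and independent Bernoulli rewards, and for every $j$ with a unique optimal arm. Then $\kappa\le576/T(a)$.

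*Proof.* See Appendix D.

The right side of (10) is at most $\kappa E_j(0)$. Hence, in this setting, the best $\kappa$ of **Section IV** lies between $1/(1024\,T(a))$ and $576/T(a)$. The table $a(g,s)=1/(gs)$ gives the counterpart of successive rejects.

**Corollary 1.** For $j$ with a unique optimal arm, let $H_j=\max_{g\ge2}g\,\sigma(g)/D_{j(g)}^2$. With $a(g,s)=1/(gs)$, Algorithm 1 satisfies
$$
\mathbb P[\hat k_j\text{ is not optimal for }j]\le M\exp\left(-\frac{n}{1024\,H_j\ln K\,(1+\ln\bar S)}\right). \tag{11}
$$
Conversely, in the setting of Theorem 2, any algorithm that always attains the exponent $\kappa/H_j$ has
$$
\kappa\le\frac{6912}{\ln K\,(1+\ln\bar S)}.
$$

*Proof.* See Appendix E.

The single-objective loss $\ln K$ of [5] therefore becomes a product of two logarithms. It has order $\ln^2K$ once $S$ is at least a fixed power of $K$.

## VII. Comparison With Earlier Guarantees

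### A. Separate Elimination

Compared with (3) for successive rejects, the bound (11) replaces $S$ by $\sigma(g)(1+\ln\bar S)$, up to a constant. For bounded overlap, the exponent grows by a factor of order at least $S/(1+\ln\bar S)$. For the random instances of **Proposition 2** with fixed $Q$, the loss is typically polylogarithmic in $K$, even for arbitrarily fine grids of weights.

Our constants are not optimized, so (3) can be the better bound for moderate $S$. The following combination attains both exponents. Run S-C-G-Seq-El with any schedule, and run Algorithm 1 with its own budget $n$. Let $k$ and $l$ be their respective recommendations for $j$. If $k=l$, recommend this arm. Otherwise, take $4n_R$ fresh samples of both arms and compute $\hat\Xi_j(k,l)$ from them. Recommend $k$ if $2\sqrt{n_R}\,\hat\Xi_j(k,l)>z_{jk}$, and $l$ otherwise.

**Proposition 3.** If $j$ has a unique optimal arm, the combined rule errs with probability at most
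$$
\min\Big\{p_j+2Me^{-2F_j},\ \ 2Me^{-nE_j(0)/(1024\,T(a))}\Big\}.
$$

*Proof.* See Appendix F.

The comparisons take at most $8Sn_R$ pulls. Suppose that successive rejects uses $n'$ pulls and that $n=\eta n'$. Then $(1+\eta+O(1/\ln K))n'$ pulls retain the exact exponent of (3) and also give (11) with prefactor $2M$.

### B. The Joint Error

For the event that some scalarization fails, one can remove the factor $1+\ln\bar S$ by adding a queue in the style of gap-based elimination [10], [18].

**Proposition 4.** In Algorithm 1, add to $\mathbf P_{\rho+1}$ the $\lfloor n/(8x_{\rho+1}(1+\ln K))\rfloor$ arms of $\mathbf P_\rho$ with the smallest $\min_jz^\rho_{jl}$, or all of $\mathbf P_\rho$ if it has fewer arms. The algorithm then makes at most $9n/8$ pulls, and (9) remains valid. In addition, for every $\varepsilon>0$,
$$
\mathbb P\big[\max_jD_{j\hat k_j}>\varepsilon\big]\le M\exp\left(-\frac{n}{256(1+\ln K)H_{\rm all}}\right),\qquad H_{\rm all}=\sup_{t>\varepsilon}\frac{|\bigcup_j\mathbf C_j(t)|}{t^2}.
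$$

*Proof.* See Appendix G.

## VIII. Conclusion

We studied fixed-budget identification of the best reward-to-cost ratio for many scalarizations. Sharing samples replaces the number of scalarizations in the bound of [1] by their overlap, at the price of one further logarithm, and this price is necessary. More generally, a table of guarantees is attainable, up to a universal constant, exactly when its $K-1$ largest entries fit into the budget. This optimality concerns guarantees that hold on all instances, and we do not claim optimality on each single instance. The sharp constants and an empirical evaluation remain open.

## IX. Appendix

### A. Proof of Proposition 1

On $[0,\infty)^4$, let $\psi(u,v,u',v')=(uv'-u'v)/W$, where $W=u+v+u'+v'$, and let $\psi(0)=0$. We have $-\min\{u',v\}\le\psi\le\min\{u,v'\}$, so $\psi$ is continuous. Away from the origin,
$$
\nabla\psi=\frac1W\big(v'-\psi,\ -u'-\psi,\ -v-\psi,\ u-\psi\big). \tag{12}
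$$
The entries have weak signs $(+,-,-,+)$, and their absolute values sum to one. Hence $\psi$ is 1-Lipschitz in the maximum norm. Since $f^j$ is also 1-Lipschitz, (i) follows.

For (ii), write $u_k=f^j(\boldsymbol\mu_k)$ and $V_k=(u_k-t)/(c_k+t)$. Let $U_k=(u_k+t)/(c_k-t)$ if $c_k>t$, and $U_k=\infty$ otherwise. Then $V_k\le U_k$. The inequality $\Xi_j(k,l)>t$ forces $c_l>t$ and rearranges to
$$
(u_k-t)(c_l-t)>(u_l+t)(c_k+t).
$$
It is therefore equivalent to $V_k>U_l$.

Let $k$ maximize $V_k$. If $D_{jl}>t$, then $V_k>U_l$, so $\Xi_j(k,l)>t$. Moreover, $V_i\le V_k\le U_k$ for every arm $i$, so $D_{jk}\le t$. ∎

### B. Proof of Proposition 2

Say that $k$ dominates $l$ if $\boldsymbol\mu_k\ge\boldsymbol\mu_l$ coordinatewise and $c_k\le c_l$. By the signs in (12), this implies $D_{jk}\le D_{jl}$ for every $j$. If $B_l$ other arms dominate $l$, all ranks of $l$ are thus at least $1+B_l$. Consequently, $N(G)/G\le\sum_l(1+B_l)^{-1}$ for every $G$, and
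$$
\sigma^*\le1+\sum_l(1+B_l)^{-1}.
$$
Given the means of $l$, the variable $B_l$ is binomial with parameters $K-1$ and $p=\prod_{q=1}^{Q+1}u_q$. Here the $u_q$ are functions of those means, and they are independent and uniform on $[0,1]$. Therefore,
$$
\mathbb E\Big[\frac1{1+B_l}\,\Big|\,\boldsymbol\mu_l,c_l\Big]=\frac{1-(1-p)^K}{Kp}\le\frac1K\min\Big\{K,\frac1p\Big\}\le\frac1K\prod_{q=1}^{Q+1}\min\Big\{K,\frac1{u_q}\Big\}.
$$
Each factor in the product has mean $1+\ln K$. Summing over $l$ gives the claim. ∎

### C. Proof of Theorem 1

*Budget.* Rounds 0 and 1 use $Kx_1\le n/2$ pulls. Let $Y(x)$ count the entries of the table with $n\,a(g,s)/(8T(a))\ge x$, so that $Y(x_\rho)=\sum_gs_\rho(g)$. Since $s_\rho(g)$ is nonincreasing in $g$, each $G\in\mathcal G$ with $G\ge4$ satisfies
$$
G\,s_\rho(G/2+1)\le4\sum_{g=G/4+2}^{G/2+1}s_\rho(g).
$$
These ranges of $g$ are disjoint and exclude $g=2$, while queue $G=2$ has capacity $2s_\rho(2)$. Hence, for $\rho\ge2$,
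$$
|\mathbf P_\rho|\le\min\{K,4Y(x_\rho)\}\le4\min\{K-1,Y(x_\rho)\}.
$$
The pools are nested and $Y$ is nonincreasing. The remaining rounds therefore use
$$
\sum_{\rho\ge2}(x_\rho-x_{\rho-1})|\mathbf P_\rho|\le4\int_0^\infty\min\{K-1,Y(x)\}\,dx=\frac n2
$$
pulls. The equality holds because the integral is the sum of the $K-1$ largest scaled entries, which is $n/8$.

*Concentration.* A round $\rho\ge2$ takes place only if $x_\rho\le n/8$. Since $x_0\ge n/(16K)$, every round satisfies $4^\rho\le2K$. At most $\log_4(8K)$ indices $\rho\ge0$ have this property.

Draw an infinite sample sequence for each arm in advance. For $\lambda>0$, let $\mathcal E_\lambda$ be the following event: for all arms, all coordinates, and all such $\rho$, the mean of the first $x_\rho$ samples differs from its expectation by less than $\lambda/\sqrt{x_\rho}$. Hoeffding's inequality and the union bound give
$$
\mathbb P[\mathcal E_\lambda^c]\le Me^{-2\lambda^2}. \tag{13}
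$$
From now on, assume $\mathcal E_\lambda$. By Proposition 1(i) and (6), for $\rho\ge0$,
$$
z_{jl}^\rho<\sqrt{x_\rho}\,D_{jl}+\lambda. \tag{14}
$$
In particular, an optimal arm always has evidence below $\lambda$. The same holds for $\hat k_j$, so $\hat k_j$ belongs to every list $\mathbf L_j^\rho(3\lambda)$.

*Two consecutive lists enclose a true set of leading arms.* Let $3\lambda\le\beta<\infty$ and $\mathbf L_j^{\rho-1}(\beta)\subseteq\mathbf P_\rho$. We claim that
$$
\mathbf L_j^\rho(\beta)\subseteq\mathbf C_j(t)\subseteq\mathbf L_j^{\rho-1}(\beta),\qquad t=\frac{\beta+\lambda}{\sqrt{x_\rho}}. \tag{15}
$$
The second inclusion is trivial for $\rho=0$. For $\rho\ge1$ and $l\in\mathbf C_j(t)$, it follows from (14), which gives $z_{jl}^{\rho-1}<(\beta+\lambda)/2+\lambda\le\beta$.

For the first inclusion, suppose that $l\in\mathbf L_j^\rho(\beta)$ and $D_{jl}>t$. Proposition 1(ii) provides $k\in\mathbf C_j(t)$ with $\Xi_j(k,l)>t$. Both arms lie in $\mathbf L_j^{\rho-1}(\beta)$, and hence in $\mathbf P_\rho$. Thus $z_{jl}^\rho>\sqrt{x_\rho}\,t-\lambda=\beta$, a contradiction.

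*High bids request few arms.* Consider any scalarization with a finite bid $\beta\ge3\lambda$ in queue $G$. By (7) and (15), its request lies in one of its sets $\mathbf C_j(t)$ of size at most $G$. Every requested arm therefore has rank at most $G$. An infinite bid requires $G\ge K$, and then the same conclusion is trivial. Hence the requests with bids at least $3\lambda$ contain at most $N(G)$ arms altogether. They are visited first, so all of them are served if the capacity is at least $N(G)$.

*Induction.* Fix $j$ with
$$
\lambda^2\le\frac{nE_j(\varepsilon)}{2048\,T(a)}. \tag{16}
$$
We show that the final list of $j$ at level $3\lambda$ lies in $\mathbf C_j(\varepsilon)$. Suppose that round $\rho\ge1$ takes place and that $\mathbf L_j^{r-1}(3\lambda)\subseteq\mathbf P_r$ for $0\le r\le\rho$. This holds for $\rho=1$. Applying (15) to round $\rho-1$ gives
$$
\mathbf L_j^{\rho-1}(3\lambda)\subseteq\mathbf C_j(\tau),\qquad\tau=\frac{4\lambda}{\sqrt{x_{\rho-1}}}=\frac{16\lambda}{\sqrt{x_{\rho+1}}}.
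$$
If $\mathbf C_j(\tau)\subseteq\mathbf C_j(\varepsilon)$, we are done, because lists shrink. Otherwise, $g=|\mathbf C_j(\tau)|$ satisfies $g\ge2$ and $\varepsilon<D_{j(g)}\le\tau$. By (4) and (16),
$$
\frac{n\,a(g,\sigma(g))}{8T(a)}\ge\frac{nE_j(\varepsilon)}{8T(a)\tau^2}\ge x_{\rho+1}.
$$
Thus $s_{\rho+1}(g)\ge\sigma(g)$.

Choose $G\in\mathcal G$ with $g\le G<2g$. Since $G/2+1\le g$, queue $G$ has capacity at least $G\sigma(g)\ge N(G)$. The list $\mathbf L_j^{\rho-1}(3\lambda)$ lies in $\mathbf P_\rho$ and has at most $G$ arms, so $\beta_{jG}\ge3\lambda$. The request of $j$ is therefore served, and $\mathbf L_j^\rho(3\lambda)\subseteq\mathbf P_{\rho+1}$. This list contains an optimal arm, so round $\rho+1$ takes place and the induction continues.

The number of rounds is finite, so eventually $\mathbf C_j(\tau)\subseteq\mathbf C_j(\varepsilon)$. On $\mathcal E_\lambda$, we thus have $D_{j\hat k_j}\le\varepsilon$ for all $j$ that satisfy (16). Taking $\lambda^2=n\min_{j\in\mathcal J}E_j(\varepsilon)/(2048\,T(a))$ in (13) proves (9). If this minimum is infinite, the event in (9) is empty. ∎

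### D. Proof of Theorem 2

We use the change-of-measure inequality of [19, Lemma 1]. For instances $\nu,\nu'$, an event $\mathcal A$ determined by the algorithm's run, and the pull counts $m_k$, it gives
$$
\sum_k\mathbb E_\nu[m_k]\,\mathrm{KL}(\nu_k,\nu'_k)\ge\mathbb P_\nu[\mathcal A]\ln\frac1{\mathbb P_{\nu'}[\mathcal A]}-\ln2. \tag{17}
$$
Raising one arm at a time follows [5], and a hierarchy of alternatives also appears in [7]. The additional step here merges the rankings of all harder scalarizations at a negligible information cost.

We first prove that, for any $I\le S$ and positive integers $K_1+\dots+K_I=K$,
$$
\kappa\sum_{i=1}^I\sum_{g=2}^{K_i}a\big(g,\min\{i+1,I\}\big)\le144. \tag{18}
$$

*The base instance.* For $i<I$, let $\tau_i=(\omega_i+\omega_{i+1})/2$. Choose $\gamma\in(0,1]$ with $|\omega_j-\tau_i|\ge\gamma$ for all $i,j$. For a small $\delta\in(0,\gamma/2)$, define
$$
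\ell_i=\delta^{(K+1)i},\qquad u_{ig}=\ell_i\,\delta^{K+1-g}\quad(1\le g\le K),
$$
$$
\mathbf p_1=(\tfrac12,\tfrac12),\qquad\mathbf p_{i+1}=\mathbf p_i+\ell_i(1-\tau_i,-\tau_i).
$$
Then $\ell_{i+1}/\delta\le u_{ig}\le\delta\ell_i$, and
$$
f^j(\mathbf p_{i+1})-f^j(\mathbf p_i)=\ell_i(\omega_j-\tau_i)\quad
\begin{cases}\ge\gamma\ell_i,&j>i,\\ \le-\gamma\ell_i,&j\le i.\end{cases} \tag{19}
$$
In the instance $\nu$, group $i$ consists of the arms $(i,g)$, $1\le g\le K_i$, with means $\mathbf p_i-u_{ig}(1,1)$. By (19), arm $(i,1)$ is the unique optimal arm for $f^i$. Hence (10) implies $\mathbb P_\nu[\hat k_i=(i,1)]\to1$.

Pass to a subsequence of budgets along which each $\mathbb E_\nu[m_{(i,g)}]/n$ converges to a limit $w_{ig}$. These limits sum to at most one. Below, $o(1)$ refers to $\delta\to0$, with $K$, the table, and the weights fixed. In this limit, all means tend to $(\frac12,\frac12)$.

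*The alternatives.* Fix $i$ and $2\le g\le K_i$. Write $u=u_{ig}$ and $s=\min\{i+1,I\}$. Obtain $\nu'$ from $\nu$ by two changes:

- Move arm $(i,g)$ to $\mathbf p_i+u(1,1)$.
- Move every arm $(i',g')$ with $i'>i$ to $\mathbf p_{i+1}-u_{i'g'}(1,1)$.

The Bernoulli divergence between $p$ and $q$ near $1/2$ is $(2+o(1))(p-q)^2$. Both coordinates of arm $(i,g)$ move by $2u$, so its divergence is $(16+o(1))u^2$. Every other coordinate moves by at most $2\ell_{i+1}\le2\delta u$, so every other divergence is $o(1)u^2$.

*The overlap of $\nu'$.* With unit costs,
$$
D_{jl}=\frac{v_j-f^j(\boldsymbol\mu_l)}{2+v_j+f^j(\boldsymbol\mu_l)},\qquad v_j=\max_kf^j(\boldsymbol\mu_k), \tag{20}
$$
so the ranks follow the order of the scalarized means.

The arms of $\nu'$ form $s$ blocks with centers $\mathbf p_1,\dots,\mathbf p_s$. The offsets in blocks $r$ and $r+1$ are at most $\delta\ell_r$ in absolute value. By (19) and $2\delta<\gamma$, every $f^j$ with $j\ge s$ places all of block $r+1$ above block $r$, for each $r<s$. Within a block, the order does not depend on $j$, because $f^j(1,1)=1$. Thus all $j\ge s$ share one ranking. There are at most $s$ rankings in total, so $\sigma^*\le s$ in $\nu'$.

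*The gaps of $\nu'$.* The unique optimal arm for $f^i$ is now $(i,g)$. The $g-1$ arms $(i,g')$ with $g'<g$ trail it in scalarized mean by at least $u$. The rest of group $i$ trails it by at least $u/\delta$. All other groups trail it by at least $\gamma\ell_i\ge\gamma u/\delta$.

The denominator in (20) is $3+o(1)$, and the table is positive and monotone. For small $\delta$, the right side of (10) for $\nu'$ and $j=i$ is therefore at least $\kappa\,a(g,s)u^2/(9+o(1))$.

Apply (17) to $\mathcal A=\{\hat k_i=(i,1)\}$, which is an error under $\nu'$. Dividing by $nu^2$ and taking the limit along the subsequence yields
$$
\kappa\,a(g,s)\le144\,w_{ig}+o(1).
$$
Summing over $(i,g)$ and letting $\delta\to0$ proves (18).

*Choosing the groups.* Select the $\lfloor K/2\rfloor$ largest entries of $a$, breaking ties in favor of smaller $g+s$. By monotonicity, their positions have the form
$$
\{(g,s):\ s\le I,\ 2\le g\le h_s+1\},\qquad h_1\ge\dots\ge h_I\ge1.
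$$
Since $\sum_s(h_s+1)\le K$, we can choose group sizes $K_i\ge h_i+1$ that sum to $K$. In (18), group $s-1$ then covers all selected entries with second argument $s\ge2$. Hence the selected entries with $s\ge2$ sum to at most $144/\kappa$. Applying (18) with a single group gives the same bound for those with $s=1$.

Finally, $K-1\le2\lfloor K/2\rfloor$, so $T(a)$ is at most twice the selected sum. Thus $T(a)\le576/\kappa$. ∎

### E. Proof of Corollary 1

For $a(g,s)=1/(gs)$, we have $E_j(0)=1/H_j$. The sum of all entries is at most $\ln K\,(1+\ln\bar S)$, so Theorem 1 gives (11).

Let $q=\lfloor\sqrt{K-1}\rfloor$, so that $q+1\ge\sqrt K$. The rectangle $2\le g\le q+1$, $s\le\min\{q,\bar S\}$ has at most $K-1$ entries. Moreover,
$$
\sum_{g=2}^{q+1}\frac1g\ge\frac{\ln(q+1)}2\ge\frac{\ln K}4,\qquad
\sum_{s=1}^{\min\{q,\bar S\}}\frac1s\ge\max\Big\{1,\frac{\ln\bar S}2\Big\}\ge\frac{1+\ln\bar S}3.
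$$
Hence $T(a)\ge\ln K\,(1+\ln\bar S)/12$, and Theorem 2 gives the converse. ∎

### F. Proof of Proposition 3

When $k\ne l$, let $y=2\sqrt{n_R}\,\hat\Xi_j(k,l)$. The samples are fresh, so Hoeffding's inequality and Proposition 1(i) give
$$
|y-2\sqrt{n_R}\,\Xi_j(k,l)|<\lambda
$$
except with probability at most $4(Q+1)e^{-2\lambda^2}\le Me^{-2\lambda^2}$. Assume this event and $\mathcal E_\lambda$. Together they fail with probability at most $2Me^{-2\lambda^2}$.

First take $\lambda^2=F_j$, and suppose that $k=k^*\ne l$. Since $F_j\le n_R\Xi_j(k^*,l)^2$, we have $y>\lambda$. By (14), $z_{jk}<\lambda$, so the rule recommends $k^*$. The event $k\ne k^*$ has probability $p_j$, which gives the first bound.

Next take $\lambda^2=nE_j(0)/(2048\,T(a))$. By Appendix C, the final list at level $3\lambda$ is $\{k^*\}$, so $l=k^*$. If $k\ne l$, then $z_{jk}\ge3\lambda$, whereas $\Xi_j(k,k^*)<0$ gives $y<\lambda$. The rule again recommends $k^*$, which gives the second bound. ∎

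### G. Proof of Proposition 4

The integral argument of Appendix C bounds the pulls due to the new queue by
$$
\sum_{m=1}^K\frac{n}{8m(1+\ln K)}\le\frac n8.
$$
The pools remain nested, and a round $\rho\ge2$ still requires $x_\rho\le n/8$. The proof of (9) is therefore unchanged.

Take $\lambda^2=n/(512(1+\ln K)H_{\rm all})$ and assume $\mathcal E_\lambda$. Suppose that $\mathbf L_j^{\rho-1}(3\lambda)\subseteq\mathbf P_\rho$ for all $j$, which holds for $\rho=1$. By (15), $\mathbf L_j^\rho(3\lambda)\subseteq\mathbf C_j(t)$ for all $j$, with $t=8\lambda/\sqrt{x_{\rho+1}}$.

If $t\le\varepsilon$, every recommendation has gap at most $\varepsilon$. Otherwise, the union of these lists has at most
$$
H_{\rm all}\,t^2=\frac{n}{8x_{\rho+1}(1+\ln K)}
$$
arms. This union consists exactly of the arms with $\min_jz^\rho_{jl}<3\lambda$, so the new queue keeps all of them and the induction continues. The number of rounds is finite, so the case $t\le\varepsilon$ eventually occurs. ∎
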